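# The Complexity of Optimal Universal Steiner Trees and Strong Sparse Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal Steiner tree is a single spanning tree whose restriction to a fixed root and any set of terminals is nearly as cheap as an optimal Steiner tree for them. Its worst ratio is called its stretch. We ask how well the best stretch of a given instance can be approximated.

For weighted graphs on $n$ vertices, where the tree must consist of graph edges, we prove that it is NP-hard to distinguish optimal stretch $O(\log n/\log\log n)$ from optimal stretch $\Omega((\log n/\log\log n)^2)$. Unless P = NP, neither the optimal stretch nor an optimal tree can be approximated within a factor $o(\log n/\log\log n)$. The same construction applies to sparse partitions of graphs with strong diameter. Given a graph with such a partition that splits no small ball, it is NP-hard to find one in which every small ball meets $o(\log n/\log\log n)$ parts, even if the diameter may grow by a factor $\Theta(\log n/\log\log n)$.

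For metric spaces, we prove that deciding whether a given stretch is achievable is $\Sigma_2^P$-complete. This confirms a conjecture of Jia, Lin, Noubir, Rajaraman and Sundaram. The optimal metric stretch is also $\Sigma_2^P$-hard to approximate within some constant factor greater than 1.

## 1 Introduction

Picture a utility that collects readings from thousands of meters over a fixed radio network. Each meter stores one forwarding address, and a different set of meters reports every hour. The forwarding addresses form a spanning tree rooted at the control center. The utility would like the links that are active in any hour to cost little more than the cheapest network serving that hour's meters.

An engineer asked to choose this tree can run an algorithm with a polylogarithmic guarantee on every network. The utility, however, owns only one network, and that network may have a far better tree than the guarantee suggests. The tree will be in service for years, so the engineer would gladly spend a great deal of computation, including calls to a satisfiability solver, on finding it.

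For the analogous problem of oblivious routing, the best scheme for a given network can be computed in polynomial time [2]. When Jia, Lin, Noubir, Rajaraman and Sundaram [15] introduced the universal Steiner tree problem (UST), they expected it to behave differently. They conjectured that it is $\Sigma_2^P$-hard. They also proposed the version in which the tree must use the edges of a given graph, along with the task of extending their sparse partitions to graphs. We study the complexity of all three problems.

### 1.1 Our results

Our main result says that in graphs, a good universal tree can exist and still be intractable to find.

- For UST in weighted graphs, it is NP-hard to distinguish optimal stretch $O(\log n/\log\log n)$ from optimal stretch $\Omega((\log n/\log\log n)^2)$. Given an instance of the first kind, it is NP-hard to find any spanning tree of stretch $o((\log n/\log\log n)^2)$. See Section 4.

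- For sparse partitions with strong diameter, it is NP-hard to distinguish graphs in which every ball can be kept inside one part from graphs in which some ball must meet $\Omega(\log n/\log\log n)$ parts. This holds even if the second case allows larger parts and smaller balls, both by a factor $\Theta(\log n/\log\log n)$. For these relaxed parameters the bound is tight up to a factor $O(\log\log n)$. See Section 3.

Both results depend on the restriction to graph edges. In metric spaces we obtain a smaller gap at a higher level of the polynomial hierarchy.

- UST is $\Sigma_2^P$-complete, in metrics as well as in graphs. This proves Conjecture 1 of [15]. For some constant $\delta>0$, approximating the optimal stretch within $1+\delta$ is $\Sigma_2^P$-hard. See Section 5.

We know of no earlier hardness of approximation for the optimal stretch in either version.

### 1.2 Related work

For metrics, Jia et al. [15] achieved stretch $O(\log^4 n/\log\log n)$ and showed that $\Omega(\log n)$ is sometimes necessary. Gupta, Hajiaghayi and Räcke [13] improved the upper bound to $O(\log^2 n)$. For graphs, Busch et al. [5] obtained $2^{O(\sqrt{\log n})}$, and Busch et al. [4] obtained $O(\log^7 n)$. Filtser [8] constructed strong sparse partitions with logarithmic parameters and showed that these are nearly optimal in the worst case. None of these results compares the output with the best solution for the given instance.

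The closest hardness results are in [15]. There it is shown that a generalization of UST with a prescribed set of allowed terminals is coNP-hard, and that finding the worst terminal set for a given tree is NP-hard. Guarantees relative to the given instance have been studied for metric decompositions [16] and for stochastic universal covering problems [1]. Ganesh, Maggs and Panigrahi [10] treat Steiner trees with uncertain edge lengths. Grüne et al. [12] give a general method for proving completeness in the polynomial hierarchy; our reduction is direct and does not use it.

We borrow several ideas. Choosing terminals along a random walk in an expander of large girth is due to Bhalgat, Chakrabarty and Khanna [3] and, for tours, to Gorodezky et al. [11]. Our Lemma 2 is a form of Sperner's lemma for products of simplices [9, 17]. We use it to extract a graph coloring from any good tree, and to make each step of the walk reach many long branches when that coloring is bad. The reduction in Section 5 takes its long root edge from [15], and its combinatorial core resembles orientable domination [6].

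## 2 Optimal universal solutions

Graphs are undirected and have positive edge lengths. We write $\|X\|$ for the total length of a subgraph $X$, and $B_r(v)$ for the set of vertices within distance $r$ of $v$. For a tree $T$ and a vertex set $S$, let $T_S$ be the smallest subtree of $T$ containing $S$. Let $\mathrm{OptSt}_S$ be a minimum Steiner tree for $S$. We abbreviate $S\cup\{r\}$ as $S+r$.

**Definition 1 (UST)** *An instance of graph UST is a connected graph $G=(V,E)$ with a root $r$. The stretch of a spanning tree $T$ of $G$ is*
$$\max_{\emptyset\ne S\subseteq V\setminus\{r\}}\frac{\|T_{S+r}\|}{\|\mathrm{OptSt}_{S+r}\|}.$$
*The optimal stretch is the minimum of this quantity over all $T$. Metric UST is the special case in which $G$ is complete and its lengths form a metric.*

The decision version asks whether the optimal stretch is at most a given rational $B$. This holds exactly when there exists a spanning tree $T$ such that, for all $S$ and all trees $Z$ containing $S+r$, we have $\|T_{S+r}\|\le B\|Z\|$. Both versions therefore lie in $\Sigma_2^P$.

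## 3 Sparse partitions

We show that strong sparse partitions are hard to approximate. The construction is used again in Section 4.

**Definition 2 (strong $(r,\sigma,I)$-partition)** *A partition of the vertices of a graph is a strong $(r,\sigma,I)$-partition if (i) each part induces a connected subgraph of diameter at most $\sigma r$, measured within that subgraph, and (ii) each ball $B_r(v)$ meets at most $I$ parts.*

**Theorem 1** *There is a constant $c>0$ for which the following is NP-hard. Given an $n$-vertex weighted graph $G$ and an integer $q=\Theta(\log n/\log\log n)$, distinguish between two cases:*

1. *$G$ has a strong $(q/2,8,1)$-partition.*
2. *Every strong $(1,q^2,I)$-partition of $G$ has $I\ge cq$.*

For large $n$, Filtser's algorithm [8] finds a strong $(1,q^2,O(\log n))$-partition of every graph. So the bound in the second case is within a factor $O(\log\log n)$ of the best possible.

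### 3.1 The construction

We use two known theorems.

**Theorem 2 ([7])** *For some constant $0<\varepsilon<1$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic.*

We call graphs of the second kind *far*.

**Theorem 3 ([18])** *Let $p,p'\equiv1\pmod 4$ be distinct primes such that $p'>2\sqrt p$ and $p$ is a square modulo $p'$. In time polynomial in $p'$ one can construct a $(p+1)$-regular graph on $p'(p'^2-1)/2$ vertices with girth at least $2\log_p p'$. Its eigenvalue $p+1$ is simple, and all its other eigenvalues have absolute value at most $2\sqrt p$.*

Let $F$ be an instance of Theorem 2 on $N$ vertices. Let $p$ be the least prime that is congruent to 1 modulo 4 and at least $\log N/\log\log N$. Set
$$q=5(p+1)=\Theta(\log N/\log\log N),\qquad M=q^6.$$
We may assume that $N$ is large enough that $2\sqrt p/(p+1)\le\varepsilon/2$ and $q\ge80/\varepsilon$.

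Let $p'$ be the least prime congruent to 1 modulo $4p^{2q}$. Linnik's theorem on the least prime in an arithmetic progression gives $p'=q^{O(q)}$. By quadratic reciprocity, $p$ is a square modulo $p'$. Theorem 3 thus provides a graph $H$ with $q^{O(q)}$ vertices and girth greater than $4q$.

Let $P$ be the graph on $V(H)\times V(F)$ in which $(x,u)$ and $(y,v)$ are adjacent when $xy\in E(H)$ and $uv\in E(F)$. We say that this edge lies *over* $xy$ and over $uv$. The graph $P$ is $q$-regular. Write $E_w$ for the set of edges at a vertex $w$ of $P$.

The weighted graph $G$ is defined as follows.

1. *Hubs.* For each $e\in E(P)$ and each color $c\in\{1,2,3\}$, there is a vertex $(e,c)$, called a hub.
2. *Blocks.* For each $w\in V(P)$ there is a separate set of vertices $\mathcal B_w$, called a block. Its points are the arrays $z=(z_{c,e})$ of nonnegative integers, indexed by $\{1,2,3\}\times E_w$, in which each of the three rows sums to $M$.
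3. *Short edges.* Two points of a block are joined by an edge of length 1 if they differ by at most 1 in every entry.
4. *Port edges.* For $e\in E_w$, a point $z\in\mathcal B_w$ is joined to the hub $(e,c)$ by an edge of length $q$ if $z_{c,e}\ge M/q$.

Every point of $\mathcal B_w$ is adjacent to at least one hub of each color. The *center* $o_w$, all of whose entries equal $M/q$, is adjacent to all $3q$ hubs $(e,c)$ with $e\in E_w$.

A block has at most $(M+1)^{3q}$ points. The number $n$ of vertices of $G$ therefore satisfies $N\le n\le Nq^{O(q)}=N^{O(1)}$. Hence the construction takes polynomial time, and $q=\Theta(\log n/\log\log n)$.

Informally, a block is so wide that its points can reach one another quickly only through hubs. It must claim all $q$ hubs of some color, and adjacent blocks that claim the same color compete for a hub.

### 3.2 Colorings, labelings and regions

Call a coloring $\chi:V(P)\to\{1,2,3\}$ *frustrated* if at least an $\varepsilon/2$ fraction of the edges of $P$ are monochromatic.

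**Lemma 1** *If $F$ is 3-colorable, so is $P$. If $F$ is far, every coloring of $P$ is frustrated.*

**Proof:** For the first claim, give $(x,u)$ the color of $u$.

For the second, fix $\chi$. Let $A$ be the adjacency matrix of $H$ divided by $p+1$, and take inner products under the uniform distribution on $V(H)$. Let $f_{u,c}$ be the indicator of $\{x:\chi(x,u)=c\}$, and let $\pi_{u,c}$ be its mean. Among the edges over $uv\in E(F)$, the monochromatic fraction is
$$\sum_c\langle f_{u,c},Af_{v,c}\rangle\ \ge\ \sum_c\pi_{u,c}\pi_{v,c}-\frac\varepsilon2\sum_c\sqrt{\pi_{u,c}\pi_{v,c}}\ \ge\ \sum_c\pi_{u,c}\pi_{v,c}-\frac\varepsilon2 .$$
The first inequality uses the eigenvalue bound, and the second uses Cauchy–Schwarz.

Now color each $u\in V(F)$ independently, choosing $c$ with probability $\pi_{u,c}$. The average of $\sum_c\pi_{u,c}\pi_{v,c}$ over $uv\in E(F)$ is the expected monochromatic fraction in $F$, which is at least $\varepsilon$. □

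A labeling of $\mathcal B_w$ assigns to each point a hub $(e,c)$ with $e\in E_w$. It is *admissible* if every point $z$ labeled $(e,c)$ has $z_{c,e}\ge1$.

**Lemma 2** *For every admissible labeling of $\mathcal B_w$, there are a color $c$ and $q$ pairwise adjacent points whose labels are the $q$ hubs $(e,c)$, $e\in E_w$. They can be found in time $q^{O(q)}$.*

**Proof:** Let $Q$ be the compact convex set of nonnegative real arrays with row sums $M$. For $y\in Q$, define
$$f_{c,e}(y)=\max\big(\{0\}\cup\{1-\|y-z\|_\infty: z\text{ is labeled }(e,c)\}\big),$$
$$g_{c,e}(y)=\max_{e'}f_{c,e'}(y)-f_{c,e}(y),\qquad t_c(y)=\sum_e g_{c,e}(y).$$
The map $\Phi(y)_{c,e}=M\,(y_{c,e}+g_{c,e}(y))/(M+t_c(y))$ is continuous and sends $Q$ to $Q$. By Brouwer's theorem it has a fixed point $y$, which satisfies
$$t_c(y)\,y_{c,e}=M\,g_{c,e}(y)\qquad\text{for all }c,e. \tag{1}$$

We can round the fractional entries of $y$ up or down while preserving the row sums. This gives a point of $\mathcal B_w$ at $\ell_\infty$-distance less than 1 from $y$. Hence $\max_e f_{c,e}(y)>0$ for some $c$.

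Let $e$ attain this maximum, so that $g_{c,e}(y)=0$. Some point labeled $(e,c)$ is at distance less than 1 from $y$, so admissibility gives $y_{c,e}>0$. Equation (1) now yields $t_c(y)=0$. Thus the values $f_{c,e'}(y)$, $e'\in E_w$, are all equal and positive.

For each $e'$, choose a point labeled $(e',c)$ at distance less than 1 from $y$. These points are distinct, and their integer entries differ by at most 1. They are therefore pairwise adjacent. They also lie in a common unit cube with integer corners, so such a family can be found by examining all $q^{O(q)}$ cubes. □

Let $H'$ be obtained from $H$ by inserting a midpoint in every edge. Distances in $H'$ count edges. Each vertex of $G$ has a *position* in $H'$. A point of $\mathcal B_{(x,u)}$ has position $x$. A hub $(e,c)$ with $e$ over $xy$ has as its position the midpoint of $xy$. Short edges preserve the position, and port edges change it by one step.

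For an edge $xy$ of $H$ with midpoint $\mu$, define the *region* $R(x,y)$. It consists of the positions within distance $q$ of $\mu$ whose shortest path from $\mu$ avoids $x$. In particular $\mu\in R(x,y)$.

**Lemma 3** *(a) Every position within distance $q$ of the midpoint of $xy$ lies in $R(x,y)\cup R(y,x)$.*

*(b) Let $x_1,\dots,x_j$ be a path in $H$ with $1\le j\le q$. The regions $R(x_i,y)$, where $y$ ranges over the neighbors of $x_i$ off the path, are pairwise disjoint.*

**Proof:** The girth of $H'$ exceeds $8q$, so every ball of radius $3q$ in $H'$ induces a tree. Part (a) follows, since a path in a tree that starts at $\mu$ contains at most one neighbor of $\mu$.

For (b), the subdivided path and all the regions lie in the ball of radius $3q$ around $x_1$. Each region $R(x_i,y)$ is connected, contains the midpoint of $x_iy$, and avoids $x_i$. It therefore lies in the subtree that hangs from the path at that midpoint. These subtrees are pairwise disjoint. □

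A *target map* $\tau$ assigns to each hub a position within distance $q$ of the hub's own position. Fix a coloring $\chi$ and a target map $\tau$. For $w=(x,u)$, call a neighbor $y$ of $x$ an *exit* of $w$ if some $e\in E_w$ over $xy$ has $\tau(e,\chi(w))\in R(x,y)$.

**Lemma 4** *If $\chi$ is frustrated, then for every target map, the average number of exits of a vertex of $P$ is at least $\varepsilon q/20$.*

**Proof:** Let $e=\{(x,u),(y,v)\}$ be monochromatic with color $c$. By Lemma 3(a), $\tau(e,c)$ lies in $R(x,y)$ or in $R(y,x)$. So $y$ is an exit of $(x,u)$, or $x$ is an exit of $(y,v)$. Charge $e$ to such an exit.

A vertex $(x,u)$ has five edges over $xy$, so each exit is charged at most five times. There are at least $\varepsilon q|V(P)|/4$ monochromatic edges, which gives the bound. □

### 3.3 Hardness of partitioning

**Proof of Theorem 1:** Suppose that $F$ is 3-colorable, and let $\chi$ be a proper coloring of $P$. Define the *group* of $w$ as
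$$\Gamma_w=\{(e,\chi(w)):e\in E_w\}.$$
The groups are pairwise disjoint because $\chi$ is proper. Take the sets $\mathcal B_w\cup\Gamma_w$ as parts, and make each remaining hub a singleton.

Within $\mathcal B_w\cup\Gamma_w$, every vertex is at distance at most $2q$ from $o_w$, so the diameter is at most $4q$. A ball of radius $q/2$ is a single hub or lies inside one block. This is therefore a strong $(q/2,8,1)$-partition.

Now suppose that $F$ is far, and consider a strong $(1,q^2,I)$-partition. We assign a hub $h(D)$ to each part $D$. If $D$ contains hubs, let $h(D)$ be one of them. Otherwise $D$ lies in a single block, and we let $h(D)$ be any hub adjacent to a point of $D$.

Label each block point $z$ as follows, where $D$ is its part. If $D$ contains hubs, the label is the first hub on a shortest path in $D$ from $z$ to $h(D)$. Otherwise the label is $h(D)$. In both cases $z$ is at most $q^2$ short edges away from a point adjacent to its label $(e,c)$. Hence $z_{c,e}\ge M/q-q^2\ge1$, and the labeling is admissible.

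Lemma 2 gives a color $\chi(w)$ and a clique $S_w$ in each block. By Lemma 1, $\chi$ is frustrated.

Let the target of a hub in part $D$ be the position of $h(D)$. This is a target map, since a path of length at most $q^2$ has at most $q$ port edges. By Lemma 4, some $w=(x,u)$ has at least $\varepsilon q/20$ exits. For each exit $y$, choose a hub $h_y=(e,\chi(w))$ witnessing it, and let $z_y\in S_w$ be the point labeled $h_y$.

We claim that the points $z_y$ lie in distinct parts. Suppose that $z_y$ and $z_{y'}$ share a part $D$, with $y\ne y'$. Their labels differ, so $D$ contains hubs, and hence contains both $h_y$ and $h_{y'}$. These two hubs then have the same target, which lies in $R(x,y)\cap R(x,y')$. This contradicts Lemma 3(b).

Since $S_w$ lies in a ball of radius 1, we obtain $I\ge\varepsilon q/20$. The theorem now follows from Theorem 2. □

The parameters of a given partition can be checked in polynomial time. Hence it is also NP-hard to find a strong $(1,q^2,I)$-partition with $I<cq$ in a graph promised to satisfy the first case.

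## 4 Universal Steiner trees in graphs

We now show that the gap of Theorem 1 carries over to the stretch of spanning trees.

**Theorem 4** *There are constants $c_1,c_2>0$ for which it is NP-hard to distinguish between the following cases for an $n$-vertex instance of graph UST:*

1. *The optimal stretch is at most $c_1\log n/\log\log n$.*
2. *The optimal stretch is at least $c_2(\log n/\log\log n)^2$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds a spanning tree of stretch less than $c_2(\log n/\log\log n)^2$ in every sufficiently large instance of the first kind.*

Let $G^+$ be the graph $G$ of Section 3 together with a new root $r$. Join $r$ to every hub by a *root edge* of length $q^2$.

**Lemma 5** *If $F$ is 3-colorable, then $G^+$ has a spanning tree of stretch at most $4q$.*

**Proof:** Take the disjoint groups $\Gamma_w$ from the proof of Theorem 1, and define $T$ by the following rules.

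- For each $w$, attach one hub of $\Gamma_w$ to $r$, and attach $o_w$ to that hub.
- Attach the other hubs of $\Gamma_w$ to $o_w$.
- Attach every other point of $\mathcal B_w$ to an adjacent hub of $\Gamma_w$.
- Attach the hubs that belong to no group directly to $r$.

Every path to the root has at most three port edges, one root edge and no short edges. All points of a block use the same root edge.

Fix a terminal set $S$. Let $t$ be the number of hubs in $S$ plus the number of blocks that meet $S$. Then
$$\|T_{S+r}\|\le3q|S|+q^2t .$$

A Steiner tree for $S+r$ has at least $|S|$ edges, so $\|\mathrm{OptSt}_{S+r}\|\ge|S|$. After each block is contracted to a vertex, that tree still connects at least $t+1$ vertices, using edges of length at least $q$. So $\|\mathrm{OptSt}_{S+r}\|\ge qt$ as well. The stretch is at most $3q+q$. □

**Lemma 6** *From a spanning tree $T$ of $G^+$ with stretch less than $\varepsilon q^2/240$, one can compute in polynomial time a coloring of $P$ that is not frustrated.*

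**Proof:** *The coloring.* Label each block point $z$ by the first hub on its path to $r$ in $T$. The distance from $z$ to $r$ in $G^+$ is $q+q^2$, and the stretch is below $q^2$. Taking $S=\{z\}$ shows that this path has length at most $2q^4$.

Before the label $(e,c)$, the path follows short edges to a point whose $(c,e)$ entry is at least $M/q=q^5$. Thus $z_{c,e}\ge q^5-2q^4\ge1$, and the labeling is admissible.

Apply Lemma 2 in each block to obtain a color $\chi(w)$ and a clique $S_w$. The paths from $S_w$ to $r$ pass through all the hubs $(e,\chi(w))$, $e\in E_w$. We assume that $\chi$ is frustrated and derive a contradiction.

*Targets and tails.* Let $h$ be a hub whose position $\mu$ is the midpoint of $xy$. Follow the path in $T$ from $h$ toward $r$. Stop at the first vertex that is a child of $r$ or whose position is at distance exactly $q$ from $\mu$. Let $\tau(h)$ be the position of this vertex. Then $\tau$ is a target map.

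If the stopping vertex is a child of $r$, the *tail* of $h$ is its root edge. Otherwise the tail is the portion of the path just followed, from its last vertex with position $\mu$ to the stopping vertex. Tails have two properties.

1. Every tail has length at least $q^2$, since it is a root edge or contains at least $q$ port edges.
2. If $\tau(h)\in R(x,y)$, then every vertex of the tail other than $r$ has its position in $R(x,y)$.

The second property is immediate for a root edge. In the other case, the positions after the first vertex form a walk that avoids $\mu$ and stays in the ball of radius $q$ around $\mu$. This ball is a tree, so the walk stays on the same side of $\mu$ as its endpoint $\tau(h)$.

*The terminal set.* Choose a uniformly random non-backtracking walk $x_1,\dots,x_q$ in $H$. Independently, choose a uniformly random walk $u_1,\dots,u_q$ in $F$. The vertices $w_i=(x_i,u_i)$ form a walk in $P$. Since $H$ and $F$ are regular, each $w_i$ is uniformly distributed. By Lemma 4 we can fix a walk whose vertices have at least $\varepsilon q^2/20$ exits in total. Let
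$$S=S_{w_1}\cup\dots\cup S_{w_q}.$$

By the girth bound, $x_1,\dots,x_q$ is an induced path. Discard the exits that lie on this path, at most two for each $i$. At least $\varepsilon q^2/20-2q\ge\varepsilon q^2/40$ remain.

For each remaining exit $y$ of $w_i$, some hub $(e,\chi(w_i))$ with $e\in E_{w_i}$ over $x_iy$ has its target in $R(x_i,y)$. The subtree $T_{S+r}$ contains this hub, and hence its tail. By property 2 and Lemma 3(b), the tails for different exits are edge-disjoint. Property 1 then gives
$$\|T_{S+r}\|\ge\varepsilon q^4/40. \tag{2}$$

On the other hand, $S+r$ can be connected as follows.

- Span each clique $S_{w_i}$ by short edges, at cost $q-1$.
- Join each clique to $o_{w_i}$ through a hub, at cost $2q$.
- Join consecutive centers through a hub of the edge $w_iw_{i+1}$, at cost $2q$.
- Join $o_{w_1}$ to $r$, at cost $q+q^2$.

Hence
$$\|\mathrm{OptSt}_{S+r}\|\le q(q-1)+2q^2+2q(q-1)+q+q^2\le6q^2. \tag{3}$$
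Equations (2) and (3) give stretch at least $\varepsilon q^2/240$, a contradiction. □

**Proof of Theorem 4:** If $F$ is 3-colorable, the optimal stretch of $G^+$ is at most $4q$ by Lemma 5. If $F$ is far, it is at least $\varepsilon q^2/240$ by Lemmas 1 and 6. Since $q=\Theta(\log n/\log\log n)$, the first assertion follows from Theorem 2.

For the second, suppose that an algorithm returns a tree of stretch less than $\varepsilon q^2/240$ whenever the optimum is at most $4q$. Run it on $G^+$, and apply the procedure of Lemma 6 to its output. Accept exactly when this produces a coloring that is not frustrated. We accept whenever $F$ is 3-colorable, and by Lemma 1 we never accept when $F$ is far. □

**Corollary 1** *Unless P = NP, no polynomial-time algorithm approximates the optimal stretch of graph UST within a factor $o(\log n/\log\log n)$, or finds a tree whose stretch is within such a factor of the optimum.*

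This argument does not transfer to the shortest-path metric of $G^+$. There we can attach every block point to its center, and every center and hub to $r$. The count in Lemma 5 then gives stretch $O(q)$ for every $F$.

## 5 On the complexity of metric UST

We determine the complexity of the decision problem in both versions.

**Theorem 5** *The decision versions of metric UST and graph UST are $\Sigma_2^P$-complete. Moreover, for some constant $\delta>0$, it is $\Sigma_2^P$-hard in both versions to distinguish optimal stretch at most $B$ from optimal stretch at least $(1+\delta)B$, where $B$ is part of the input.*

Let $\varphi(X,Y)$ be a CNF formula with $m$ clauses, each having at most three literals. Let $\mathrm{sat}(x,y)$ be the number of clauses satisfied by the assignment $(x,y)$, and set
$$\mathrm{val}(\varphi)=\min_x\max_y\mathrm{sat}(x,y).$$

**Theorem 6 ([14])** *There are constants $\eta>0$ and $b$ for which the following promise problem is $\Sigma_2^P$-hard. The input is such a formula, in which each variable occurs at most $b$ times. It is a yes-instance if $\mathrm{val}(\varphi)\le(1-\eta)m$, and a no-instance if $\mathrm{val}(\varphi)=m$.*

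We may assume that $1/\eta$ is an integer and that every variable occurs. The number $\nu$ of variables is then at most $3m$. We build a graph $J$ with three kinds of edges.

- *Stem.* The root $r$ is joined to a vertex $s$ by an edge of length $L=480b^2m/\eta$.

- *Spokes.* There is a *middle vertex* $u$ for each of the $2\nu$ literals and for each clause. It is joined to $s$ by an edge of length $a_u$. We set $a_u=b$ for literals of $X$, $a_u=2b$ for literals of $Y$, and $a_u=2$ for clauses.

- *Link edges.* A *link* is a vertex adjacent to exactly two middle vertices.
  - Each variable of $X$ has one link, with edges of length $2b$ to both of its literals.
  - Each literal $\lambda$ of $Y$ has one link, with an edge of length $2b$ to $\lambda$ and an edge of length $3b$ to $\bar\lambda$.
  - Each occurrence of a literal $\lambda$ in a clause $C$ has one link, with an edge of length $2b$ to $C$ and an edge of length $2b+1$ to $\lambda$.

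Write $\ell(t,u)$ for the length of the edge between link $t$ and middle vertex $u$. Every link edge is at least as long as every spoke. The total length $W$ of the spokes and link edges satisfies
$$W\le14b\nu+2m+3m(4b+1)\le60bm .$$

Let $S$ be a nonempty terminal set, and let $h$ choose a neighbor $h(t)$ for each link $t\in S$. Let $A(S,h)$ consist of these chosen neighbors and the middle vertices in $S$. The stem, the spokes to $A(S,h)$ and the chosen link edges form a tree containing $S+r$. Its length is
$$\mathrm{cost}(S,h)=L+\sum_{u\in A(S,h)}a_u+\sum_{\text{links }t\in S}\ell(t,h(t)).$$

**Lemma 7** *If a connected subgraph $U$ of $J$ contains $S+r$ and the edges $\{t,h(t)\}$ for all links $t\in S$, then $\|U\|\ge\mathrm{cost}(S,h)$.*

**Proof:** The chosen edges form disjoint stars, possibly single vertices, centered at the vertices of $A(S,h)$. Extend them to a spanning tree of $U$, contract the stars, and root the result at $r$.

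The parent edge of $s$ is the stem. The parent edge of the star centered at $u$ is either the spoke to $u$ or a link edge, so its length is at least $a_u$. All these edges are distinct. □

Applying the lemma to a minimum Steiner tree shows that
$$\|\mathrm{OptSt}_{S+r}\|=\min_{h'}\mathrm{cost}(S,h'). \tag{4}$$
This optimum is the same in $J$ and in its shortest-path metric.

A choice $h$ of a neighbor for every link defines a *canonical* spanning tree $T^h$ of $J$. It consists of the stem, all spokes and the chosen link edges, and $\|T^h_{S+r}\|=\mathrm{cost}(S,h)$.

**Lemma 8** *For every spanning tree $T$ of the shortest-path metric of $J$, there is a canonical tree $T^h$ with $\|T^h_{S+r}\|\le\|T_{S+r}\|$ for all $S$.*

**Proof:** For each edge of $T$, fix a shortest path in $J$ between its endpoints. For a link $t$, let $h(t)$ be the vertex following $t$ on the path to its parent in $T$. The union of the paths for the edges of $T_{S+r}$ has length at most $\|T_{S+r}\|$ and satisfies the hypothesis of Lemma 7. □

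Thus $J$ and its metric have the same optimal stretch, and a canonical tree attains it. Define the *regret* of $h$ by
$$\mathrm{reg}(h)=\max_{S,h'}\big(\mathrm{cost}(S,h)-\mathrm{cost}(S,h')\big).$$
By (4), this is the largest additive loss of $T^h$ on any terminal set.

Adding $A(S,h')$ to $S$ leaves $\mathrm{cost}(S,h')$ unchanged and does not decrease $\mathrm{cost}(S,h)$. So it suffices to consider a set $A$ of middle vertices and a set $\Lambda$ of links, with $h'(\Lambda)\subseteq A$ and $S=\{s\}\cup A\cup\Lambda$. The difference of costs is then
$$\sum_{u\in h(\Lambda)\setminus A}a_u+\sum_{t\in\Lambda}\big(\ell(t,h(t))-\ell(t,h'(t))\big). \tag{5}$$

**Lemma 9** $\min_h\mathrm{reg}(h)=b\nu+\mathrm{val}(\varphi)$.

**Proof:** *Lower bound.* Given $h$, let $x$ be the assignment that makes $h(t)$ false for the link $t$ of each variable of $X$. Let $y$ be arbitrary. We construct $A$, $\Lambda$ and $h'$ as follows, always letting $h'(t)$ be the neighbor of $t$ other than $h(t)$.

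1. For each variable of $X$, put its true literal in $A$ and its link in $\Lambda$. This contributes $b$ to (5).

2. For each variable of $Y$, there are two cases.
   - If $h$ uses the longer edge at one of its two links, put that link in $\Lambda$ and both literals in $A$. This contributes $b$.
   - Otherwise, put the true literal in $A$ and the link of the false literal in $\Lambda$. This contributes $2b-b=b$.

3. For each clause $C$ satisfied by $(x,y)$, put in $\Lambda$ the link between $C$ and one of its true literals. That literal is already in $A$.
   - If $h$ chooses the literal, also put $C$ in $A$. This contributes 1.
   - If $h$ chooses $C$, leave $C$ out of $A$. This contributes $2-1=1$.

The total is $b\nu+\mathrm{sat}(x,y)$. Maximizing over $y$ gives $\mathrm{reg}(h)\ge b\nu+\mathrm{val}(\varphi)$.

*Upper bound.* Let $x$ attain $\mathrm{val}(\varphi)$. Let $h$ choose the false literal at the link of each variable of $X$, and the shorter edge at every other link. Fix $A$, $\Lambda$ and $h'$. Every term of the second sum in (5) is now nonpositive.

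Call the vertices of $h(\Lambda)\setminus A$ *saved*. For each saved $u$, pick a link $t\in\Lambda$ with $h(t)=u$. The other neighbor of $t$ is $h'(t)$, and it lies in $A$. The terms for $u$ and $t$ in (5) sum to $b$ if $u$ is a literal, and to 1 if $u$ is a clause.

Call a variable *settled* if one of its literals is saved. In that case the other literal is in $A$. For a settled variable of $X$, the literal in $A$ is true under $x$. Define $y$ so that the same holds for the settled variables of $Y$.

A saved clause has a literal in $A$. It is therefore satisfied by $(x,y)$, or it contains an unsettled variable. If $k$ variables are unsettled, they occur in at most $bk$ clauses. So (5) is at most
$$b(\nu-k)+\mathrm{sat}(x,y)+bk\ \le\ b\nu+\mathrm{val}(\varphi).\qquad\square$$

**Proof of Theorem 5:** Membership in $\Sigma_2^P$ was shown in Section 2. Every nonempty terminal set has optimal cost between $L$ and $L+W$. By Lemmas 8 and 9, the optimal stretch $\alpha$ in either version satisfies
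$$1+\frac{b\nu+\mathrm{val}(\varphi)}{L+W}\ \le\ \alpha\ \le\ 1+\frac{b\nu+\mathrm{val}(\varphi)}{L}.$$

Let $K=b\nu+m\le4bm$, and let $B=1+(K-\eta m)/L\le2$. If $\mathrm{val}(\varphi)\le(1-\eta)m$, then $\alpha\le B$.

Suppose instead that $\mathrm{val}(\varphi)=m$. The choice of $L$ gives $KW/L\le\eta m/2$, so
$$\alpha\ \ge\ 1+\frac KL-\frac{KW}{L^2}\ \ge\ B+\frac{\eta m}{2L}\ =\ B+\frac{\eta^2}{960b^2}.$$
The result follows from Theorem 6, with $\delta=\eta^2/(1920b^2)$. □

With an NP oracle, one can test whether a given tree has stretch less than a given rational. This yields the following.

**Corollary 2** *Unless $\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle always finds a universal Steiner tree whose stretch is less than $1+\delta$ times the optimum, in either version.*

## 6 Open Problems

We have shown that the optimal stretch in graphs is NP-hard to approximate within a nearly logarithmic factor, and that both versions of UST are $\Sigma_2^P$-complete. Several questions remain.

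- *The approximation threshold in graphs:* Is there a polynomial-time $O(\log n)$-approximation to the optimal stretch? By Corollary 1, this would be the best possible up to a factor $O(\log\log n)$, unless P = NP.

- *A larger gap for metrics:* Theorem 5 gives only a small constant. Is the optimal metric stretch hard to approximate within every constant?

- *Instances of constant stretch:* The good trees in Theorem 4 have stretch $O(\log n/\log\log n)$. What can be found efficiently when a tree of constant stretch is promised?

- *Universal tours:* Jia et al. also expected universal TSP to be $\Sigma_2^P$-hard. Our reductions rely on a root that belongs to every terminal set, and they do not settle this case.
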